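# When static gains determine the integral linear constraints of rate-controlled nonlinear networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— The integral linear constraints (ILCs) of a positive linear time-invariant system are determined by its static gain. This property is extended to compartmental networks with arbitrary continuous local kinetics, in which every process is multiplied by its own nonnegative input and the state stays in a compact box. Suppose that no compartment which affects its own inflow lies on a directed cycle or at the junction of two branches of one process. Then a strict ILC holds, up to a constant offset, if and only if it holds at all equilibria, and it is certified by a separable storage function. For structures with a feed and a drain at each compartment, this graph condition is also necessary for the equivalence to hold for all kinetics. For lossless transport networks that meet the condition, are connected to the environment and have positive kinetics inside the box, two exact results follow. One is a static test for uniform robust feedback stability under diagonal time-varying uncertainty. The other identifies the best periodic throughput with the concave envelope of the static one.

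## I. INTRODUCTION

Compartmental networks describe the movement of a nonnegative quantity between storage sites, and are a standard model of positive systems in biology, chemistry and transportation [1], [2]. Their flows are seldom linear. In particular, a site that fills up tends to obstruct its own inflow.

For linear positive systems, much of robustness analysis reduces to steady-state calculations. Stability and input-output gains can be certified by linear programming [3], and robust stability under structured uncertainty is decided at zero frequency [4]. Briat [5] introduced ILCs to describe uncertainty in this setting. Khong, Briat and Rantzer [6] proved an ILC stability theorem that admits a nonlinear component, and showed that a positive linear time-invariant (LTI) system satisfies an ILC exactly when its static gain does [6, Lemma 4.3]. Linear dynamics confined to a cone are treated in [7]. For nonlinear systems, ILCs can be established through dissipativity with a linear supply rate [2], but this calls for a storage function on the whole state space.

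Whether steady states bound the time averages of a nonlinear system is also a basic question of periodic control, and in general they do not [8]. Even for the ribosome flow model, a line of sites with bilinear flows, the question was only partly answered in [9]. Massas and Margaliot [10] recently settled it by proving that periodic rates cannot raise the mean throughput. Zhou [11] studies lines with nonlinear hindrance, where a gain can occur, and cascades are considered in [12]. These are the closest earlier results, and they concern particular kinetics or line topologies.

This paper shows that the validity of the static test is a matter of network structure. The networks considered have scalar compartments, a compact state set and one multiplicative input per process. Under a graph condition called admissibility, their equilibria determine all strict ILCs with an offset. The kinetics need not be monotone, convex or smooth, and equilibria need not be unique or stable. Admissible structures include all acyclic networks of point-to-point flows and all networks without back-pressure. Among structures with a feed and a drain at every compartment, no others have this property for all kinetics.

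The underlying observation is that a bounded scalar level crosses each value about as often downwards as upwards. Mass that enters a compartment at some level can therefore be matched with mass that leaves at the same level. If the matched mass never meets an obstructing compartment twice, the levels it encounters form an equilibrium. The proof combines this with two known tools: convex duality between storage functions and occupation measures [13], and the counting argument for extreme points of Leontief systems [14]. The destabilising perturbation in Section V follows the idea of the lossless small-gain results [15], [16]. Cycles play a comparable role in the no-pumping theorem for linear master equations [17].

Section II defines the networks. The main theorem is proved in Section III, and the necessity of its graph condition in Section IV. Sections V and VI treat robust stability and periodic operation, and Section VII gives examples.

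## II. NOTATION AND PRELIMINARIES

### A. Compartmental networks

The 1-norm is written $|\cdot|$, the all-ones vector $\mathbf 1$, and the $i$th unit vector $e_i$, with $e_0:=0$. Vector inequalities and the positive part $(\cdot)^+$ are entrywise.

A *structure* consists of compartments $1,\dots,n$, processes $1,\dots,m$, and a set $J$ of compartments called *congestible*. Process $r$ has a *donor* $s(r)\in\{0,\dots,n\}$, where $0$ is the environment, and a possibly empty set of *recipients* $\mathcal R_r\subset\{1,\dots,n\}\setminus\{s(r)\}$. The process *reads* its donor, if this is a compartment, and its congestible recipients.

Let $X=X_1\times\dots\times X_n$ be a product of compact intervals of positive length. A *network* with the given structure is a system

$$\dot x=\sum_{r=1}^m u_r\,g_r(x),\qquad y=\sum_{r=1}^m u_r\,c_r(x),\tag{1}$$

where the *kinetics* $g_r:X\to\mathbb R^n$ and $c_r:X\to\mathbb R^p_+$ are continuous and satisfy:

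- (A1) the entry $g_{ir}$ is nonpositive for $i=s(r)$, nonnegative for $i\in\mathcal R_r$, and zero otherwise;
- (A2) $\mathbf 1^Tg_r\le0$ whenever $s(r)\neq0$;
- (A3) $g_r$ and $c_r$ depend only on the levels $x_i$ that $r$ reads.

Thus a process may split its flow and lose part of it, in proportions that depend on the state, but only the environment supplies mass. The inputs $u_r$ are also called *gains*.

A *trajectory* on $[0,T]$ consists of an integrable $u\ge0$ and an absolutely continuous $x$ with values in $X$ that satisfy (1). Neither invariance of $X$ nor uniqueness of solutions is assumed. A trajectory is *closed* if $x(T)=x(0)$, in which case it can be repeated periodically.

An *equilibrium* is a pair $(x,u)\in X\times\mathbb R^m_+$ with $\sum_ru_rg_r(x)=0$. The *static characteristic* $\mathcal S$ is the cone of pairs $(u,y)$ that occur at equilibria, and $\mathcal C$ is its convex hull. The section of $\mathcal S$ by $|u|=1$ is compact, and $u=0$ implies $y=0$. Hence $\mathcal C$ is a closed convex cone.

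### B. Admissible structures

A *path* from process $r_1$ to compartment $i_k$ is a sequence $r_1,i_1,\dots,r_k,i_k$ with distinct compartments, such that $i_l\in\mathcal R_{r_l}$ and $s(r_{l+1})=i_l$.

*Definition 2.1:* A *recirculation* at $j$ is a path to $j$ from a process whose donor is $j$. A *reconvergence* at $j$ is a pair of different paths to $j$ from one process $r$, which share no compartment other than $j$ and do not contain $s(r)$. A structure is *admissible* if neither occurs at any $j\in J$.

Every structure with $J=\emptyset$ is admissible. If each process has at most one recipient, reconvergence is impossible. Admissibility then means that no congestible compartment lies on a directed cycle of compartments.

## III. INTEGRAL LINEAR CONSTRAINTS

*Definition 3.1:* The network satisfies the *strict ILC* with multiplier $\Pi\in\mathbb R^{1\times(m+p)}$ if there exist $\epsilon>0$ and $\beta\ge0$ such that every trajectory, on every interval $[0,T]$, obeys

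$$\int_0^T\Pi\begin{bmatrix}u\\y\end{bmatrix}dt\ \ge\ \epsilon\int_0^T|u|\,dt-\beta.\tag{2}$$

This is a finite-horizon form of the constraints in [5], [6], with an offset to allow for arbitrary initial states. Write

$$\sigma_r(x):=\Pi\begin{bmatrix}e_r\\c_r(x)\end{bmatrix},$$

so that the integrand on the left of (2) equals $\sum_ru_r\sigma_r(x)$.

*Theorem 3.2:* For a network with an admissible structure, the following are equivalent:

(i) $\Pi\begin{bmatrix}u\\y\end{bmatrix}>0$ for every $(u,y)\in\mathcal S$ with $u\ne0$;

(ii) the network satisfies the strict ILC with multiplier $\Pi$;

(iii) there exist $\epsilon>0$ and continuous piecewise linear functions $V_i:X_i\to\mathbb R$, linear for $i\notin J$, such that

$$\sum_{i=1}^nV_i'(x_i)\,g_{ir}(x)\le\sigma_r(x)-\epsilon\tag{3}$$

for all $r$, all $x\in X$ and every choice of one-sided derivatives at breakpoints.

The proof rests on a combinatorial lemma. Fix an integer $N\ge1$. Cut each $X_j$ with $j\in J$ into $N$ equal closed intervals, and leave the other $X_i$ uncut. A *cell* is a pair $(i,I)$, where $I$ is one of the intervals of compartment $i$. An *atom* is a tuple

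$$a=(r,x,I_1,\dots,I_n),$$

where each $(i,I_i)$ is a cell and $x_i\in I_i$. It inherits its donor, its recipients and the compartments it reads from $r$. Its cost is $\sigma_a:=\sigma_r(x)$. Its vector $\gamma_a$, indexed by the cells, has entry $g_{ir}(x)$ at $(i,I_i)$ for each $i$ and is zero elsewhere.

A nonempty finite set $\mathcal A$ of atoms is a *circuit* if

$$\sum_{a\in\mathcal A}w_a\gamma_a=0\tag{4}$$

for some weights $w_a>0$, and every linear relation among these vectors is a multiple of (4). Let $\ell$ be the largest length of the $X_i$.

*Lemma 3.3:* Let the structure be admissible and let $\mathcal A$ be a circuit. Then there is $\hat x\in X$ such that $|\hat x_i-x_i|\le\ell/N$ for every atom $(r,x,I_1,\dots,I_n)\in\mathcal A$ and every $i$ read by $r$.

*Proof:* The claim is trivial for a single atom. Otherwise no $\gamma_a$ is zero, by uniqueness of the relation (4). All atoms below belong to $\mathcal A$.

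Say that $a$ *fills* the cells where $\gamma_a$ is positive and *empties* those where it is negative. Call $a$ a *source* if its donor is $0$. By (A1), a source empties no cell. By (A1), (A2) and $\gamma_a\ne0$, every other atom empties exactly one cell, which belongs to its donor. Let $Z$ be the set of cells at which some $\gamma_a$ is nonzero. By (4), each cell in $Z$ is both filled and emptied.

*Step 1: There is at most one source, and each cell in $Z$ is emptied by exactly one atom.* The vectors $\gamma_a$ have rank $\#\mathcal A-1$, so $\#\mathcal A\le\#Z+1$. At least $\#Z$ atoms are needed to empty the cells of $Z$, which proves the claim if there is a source. If there is none, (A2) and (4) force $\mathbf 1^T\gamma_a=0$ for all $a$. The rank is then at most $\#Z-1$, so $\#\mathcal A\le\#Z$ and the claim follows again.

*Step 2: Draw an arc $a\to b$ when $a$ fills the cell that $b$ empties. Then all atoms can be reached from a single one.* Let $U$ be a strongly connected component that no arc enters from outside, and suppose it contains no source. A cell emptied by an atom of $U$ is neither emptied nor filled by any atom outside $U$. By (4), the vector $\sum_{a\in U}w_a\gamma_a$ therefore vanishes on such cells. It is nonnegative on all other cells, and its entries have a nonpositive sum by (A2). It is thus zero, and uniqueness of (4) gives $U=\mathcal A$.

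Consequently, either the graph is strongly connected or every component without incoming arcs contains the unique source. In both cases there is only one such component, and all atoms are reachable from any of its members.

*Step 3: Each $j\in J$ is a recipient of at most one atom.* Let $\prec$ be the transitive closure of the relation "$i'$ is a recipient of a process with donor $i$", written $i\prec i'$. Since there is no recirculation at congestible compartments, $\prec$ is a strict partial order on $J$. Suppose the claim fails, and take a $\prec$-minimal $j\in J$ that is a recipient of two distinct atoms $b$ and $b'$.

Every $i\prec j$ has at most one cell in $Z$. For $i\notin J$ there is only one cell. For $i\in J$, each cell in $Z$ is filled, an atom fills at most one cell of $i$, and by minimality at most one atom has $i$ as a recipient.

By Step 2 there are directed walks to $b$ and to $b'$ from a common atom. Choose such a pair with least total length,

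$$a=a_0\to\dots\to a_k=b,\qquad a=a_0'\to\dots\to a_l'=b'.$$

Then $k+l\ge1$, and the $k+l+1$ atoms involved are distinct. Only $a$ can be a source. Each of these atoms that is not a source has a donor $i\prec j$, and in particular $i\neq j$. They empty distinct cells by Step 1, so the preceding paragraph shows that their donors are distinct. Writing $r(\cdot)$ for the process of an atom, it follows that

$$r(a_0),\ s(a_1),\ r(a_1),\ \dots,\ s(a_k),\ r(a_k),\ j$$

and the corresponding primed sequence are different paths. They share only the compartment $j$ and avoid the donor of $a$. This is a reconvergence at $j$, a contradiction.

*Step 4: Choice of $\hat x$.* A compartment $i\notin J$ is read only by atoms with donor $i$. It has one cell, so by Step 1 there is at most one such atom.

A compartment $j\in J$ is a recipient of at most one atom, say $b$. It therefore has at most one cell in $Z$, and is the donor of at most one atom, say $a$. If $a$ exists, the cell it empties must be filled by $b$, so $a$ and $b$ carry the same interval $I_j$.

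For each compartment that is read, let $\hat x_i$ be its level in one of the atoms reading it. Choose the other coordinates arbitrarily. ∎

*Proof of Theorem 3.2:* Assume (iii) and put $V(x):=\sum_iV_i(x_i)$. Along a trajectory, $V(x(t))$ is absolutely continuous with derivative $\sum_iV_i'(x_i)\dot x_i$ almost everywhere. Breakpoints cause no difficulty, since $\dot x_i=0$ almost everywhere on each level set of $x_i$. Multiplying (3) by $u_r$, summing and integrating gives (2) with $\beta=\max_XV-\min_XV$. Hence (iii) implies (ii). Applying (2) to constant trajectories and letting $T\to\infty$ shows that (ii) implies (i).

Suppose now that (iii) fails, and fix $N$. The set of all pairs $(\gamma_a,\sigma_a)$ is compact and finite-dimensional, so its convex hull $K$ is compact. The set $K$ must meet the ray $\{0\}\times(-\infty,0]$. Otherwise, strict separation would give a vector $q$ and numbers $t\ge0$ and $\delta>0$ with

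$$q^T\gamma_a+t\sigma_a\ge\delta\quad\text{for all atoms }a.$$

After increasing $t$ slightly and halving $\delta$, one may assume $t>0$. The functions $V_i$ with slope $-q_{(i,I)}/t$ on $I$ would then satisfy (3).

There are therefore finitely many atoms and positive weights with $\sum w_a\gamma_a=0$ and $\sum w_a\sigma_a\le0$. For these atoms, the polyhedral cone $\{w\ge0:\sum w_a\gamma_a=0\}$ is generated by its extreme rays, and the support of an extreme ray is a circuit. Hence some circuit has weights satisfying $\sum w_a=1$ and $\sum w_a\sigma_a\le0$.

Let $\hat x^N$ be the point given by Lemma 3.3, and let $u^N_r$ be the total weight of the atoms with process $r$. By (A3) and uniform continuity,

$$\sum_ru^N_rg_r(\hat x^N)\to0,\qquad\limsup_{N\to\infty}\sum_ru_r^N\sigma_r(\hat x^N)\le0.$$

Since $|u^N|=1$, a subsequence of $(\hat x^N,u^N)$ converges. Its limit is an equilibrium that violates (i). ∎

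*Corollary 3.4:* If the structure is admissible, then $\int_0^T(u,y)\,dt\in\mathcal C$ for every closed trajectory.

*Proof:* Let $\Pi$ be nonnegative on $\mathcal S$. For $\eta>0$, the multiplier $\Pi+\eta[\mathbf 1^T\ \ 0]$ satisfies (i), and hence (2). Repeating the trajectory indefinitely shows that the corresponding integral over one period is nonnegative. Let $\eta\to0$. The claim follows because a closed convex cone is the intersection of the homogeneous half-spaces containing it. ∎

*Remark 3.5:* The certificate (3) has one unknown function of one variable per compartment, and one local inequality per process. The offset in (2) can be dropped if $x(0)$ minimises $V$.

*Remark 3.6:* Gains that receive zero weight in $\Pi$ may be viewed as uncertain rates. Corollary 3.4 says that a linear bound valid at all equilibria, for all constant rates, remains valid on average under periodic rates. If some gains are instead fixed at known values, condition (i) is still sufficient for (2), but its necessity is not claimed.

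## IV. NECESSITY OF THE STRUCTURAL CONDITION

A *feed* of compartment $i$ is a process with donor $0$ and sole recipient $i$. A *drain* of $i$ is a process with donor $i$ and no recipient. Adding feeds and drains does not affect admissibility.

*Theorem 4.1:* Consider a structure in which every compartment has a feed and a drain. Statements (i) and (ii) of Theorem 3.2 are equivalent for all networks with this structure and all multipliers if, and only if, the structure is admissible.

*Proof:* Only necessity remains. It suffices to construct kinetics with a scalar output that vanishes at all equilibria but has positive integral over some closed trajectory. For small $\eta>0$, the multiplier $\Pi=[\eta\mathbf 1^T\ \ {-1}]$ then satisfies (i), while repetitions of the trajectory violate (2).

Let $j\in J$ be a compartment at which admissibility fails. Take $X=[0,1]^n$ and

$$\phi:=(\tfrac12-x_j)^+,\qquad\psi:=(x_j-\tfrac12)^+,$$

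so that $\phi\psi=0$. A process is said to have *rate* $h$ if it moves mass at speed $u_rh$. Processes that are not mentioned have zero kinetics. The trajectories below use one process at a time.

*Recirculation at $j$.* Let each process of the path move mass to the next compartment at rate $1$. Give the feed of $j$ rate $\phi$ and its drain rate $\psi$, and let $y$ be the flow through this drain. At an equilibrium the feed and drain flows agree, and one of them is zero. Hence $y=0$.

Start with mass $\frac34$ in the compartment preceding $j$ and none elsewhere. Feed $\frac14$ into $j$, transfer the stored $\frac34$ into $j$, and drain $\frac14$. Then send the remaining $\frac34$ along the path to its initial position. This trajectory is closed and has $\int y\,dt=\frac14$.

*Reconvergence at $j$.* Let the common process $r$ send half of its flow into each path, and let the other processes of the paths pass mass to the next compartment. Label the paths so that the last process of the second one is not $r$. Give the last process of the first path rate $\phi$, the last process of the second rate $\psi$, and the other processes of the paths rate $1$. Also give rate $1$ to the feed and drain of $j$, and to the feed of $s(r)$ if $s(r)\ne0$. Let $y$ be the flow through $r$. At an equilibrium each path delivers $y/2$ to $j$, and one of them delivers nothing. Hence $y=0$.

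Start from $x=0$ and pass mass $\frac12$ through $r$, first feeding it into $s(r)$ if needed. Move the first quarter into $j$, and the second quarter to the last compartment before $j$ on its path. Feed $j$ up to level $\frac34$, deliver the second quarter, and drain $j$ completely. This trajectory is closed and has $\int y\,dt=\frac12$. ∎

## V. ROBUSTNESS ANALYSIS

Let $H$ be a stable positive LTI system, given by convolution with an $m\times p$ matrix of finite nonnegative measures on $[0,\infty)$. Its static gain is $M:=\hat H(0)$. Connect it to the network through

$$u=\Delta Hy+d,\qquad d\ge0,\tag{5}$$

where $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$ and each $\delta_r$ is a causal positive linear operator, possibly time-varying, with $\mathbf L_1$ gain at most one. No graph condition is placed on $H$.

*Definition 5.1:* The loop is *uniformly robustly stable* if there exist $\gamma,\beta\ge0$ such that

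$$\int_0^T|u|\,dt\le\gamma\int_0^T|d|\,dt+\beta$$

for all such $\Delta$, all $T$ and all trajectories satisfying (5).

Since $|y|$ is bounded by a constant times $|u|$, the output obeys a similar estimate. The converse part of the stability theorem requires the ability to move between equilibria, which the following class provides.

*Definition 5.2:* A *transport network* is a network with $p=m$ in which

$$g_r(x)=h_r(x)\,(e_{t(r)}-e_{s(r)}),\qquad y_r=u_rh_r(x).$$

Here $t(r)$ is the only recipient of $r$, or $0$ if there is none, and $h_r$ is positive on the interior of $X$. In the graph with edges $s(r)\to t(r)$, every compartment is required to be reachable from $0$ and to reach $0$.

*Lemma 5.3:* For a transport network, let $(u^\circ,y^\circ)\in\mathcal C$ and $\eta>0$. There is a closed trajectory whose mean values satisfy $\bar u\le u^\circ+\eta\mathbf 1$ and $\bar y\ge y^\circ-\eta\mathbf 1$.

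*Proof:* Since $\mathcal S$ is a cone, $(u^\circ,y^\circ)$ is the arithmetic mean of finitely many pairs $(u^k,y^k)$ that belong to equilibrium states $x^k$. Choose an interior point $\tilde x^k$ close to $x^k$ and set $\tilde u_r^k:=y_r^k/h_r(\tilde x^k)$. This is an equilibrium with the same flows. If $y^k_r>0$, then $\tilde u^k_r$ is close to $u_r^k$, and otherwise $\tilde u_r^k=0$. One may thus arrange that $\tilde u^k\le u^k+\frac\eta2\mathbf 1$.

By the connectivity assumption, every $\pm e_i$ is a sum of vectors $e_{t(r)}-e_{s(r)}$. Hence, for interior points $x$ and $x'$, there is $f\ge0$ with $\sum_rf_r(e_{t(r)}-e_{s(r)})=x'-x$. The bounded gains $u_r=f_r/h_r(x(t))$ traverse the segment from $x$ to $x'$ in unit time.

Visit the points $\tilde x^k$ cyclically in this way, and remain at each for the same length of time. As this time grows, the contribution of the transitions to the means tends to zero. ∎

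*Theorem 5.4:* For a network with an admissible structure, consider the statements:

(a) no $(u,y)\in\mathcal C$ with $u\ne0$ satisfies $u\le My$;

(b) for some $z>0$, the network satisfies the strict ILC with $\Pi=z^T[I\ \ {-M}]$;

(c) the loop is uniformly robustly stable.

Then (a) and (b) are equivalent and imply (c). For a transport network, all three are equivalent.

*Proof:* Under (a), the compact convex set $\{u-My:(u,y)\in\mathcal C,\ |u|=1\}$ is disjoint from the nonpositive orthant. Strict separation gives $z\ge0$ whose inner product with every element of this set is positive, and a small perturbation makes $z>0$. Theorem 3.2 then yields (b). Conversely, (b) gives $z^T(u-My)>0$ on $\mathcal S\setminus\{0\}$, and hence on $\mathcal C\setminus\{0\}$, which implies (a).

By causality and positivity, (5) implies

$$\int_0^Tu\,dt\le M\int_0^Ty\,dt+\int_0^Td\,dt.$$

Together with (b), this gives $\epsilon\int_0^T|u|\,dt\le z^T\int_0^Td\,dt+\beta$, and (c) follows.

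Now consider a transport network for which (a) fails at $(u^\circ,y^\circ)$. Then $y^\circ\ne0$. Take the trajectory of Lemma 5.3, with period $\tau$, and repeat it for all $t\ge0$. As $\eta\to0$,

$$|(\bar u-M\bar y)^+|=O(\eta).$$

On the other hand, $|\bar u|$ stays bounded away from zero, because $|\bar y|$ does and the $h_r$ are bounded.

Put $\kappa_r:=\max\{\bar u_r,(M\bar y)_r\}$. For $t\in[k\tau,(k+1)\tau)$ with $k\ge1$, define

$$(\delta_rw)(t):=\frac{u_r(t)}{\tau\kappa_r}\int_{(k-1)\tau}^{k\tau}w(t')\,dt',$$

where $u_r$ is the fixed periodic gain. Let $\delta_rw$ vanish on $[0,\tau)$, and set $\delta_r=0$ if $\kappa_r=0$. This operator is linear, positive and causal. Its gain is at most one because $\bar u_r\le\kappa_r$.

By monotone convergence, the mean of $Hy$ over the $k$th period increases to $M\bar y$. Therefore $d:=u-\Delta Hy$ is nonnegative, and its mean over the $k$th period tends to $(\bar u-M\bar y)^+$. The trajectory satisfies (5) with this disturbance. If (c) held, dividing its inequality by $T$ and letting $T\to\infty$ would give $|\bar u|\le\gamma|(\bar u-M\bar y)^+|$. This is impossible for small $\eta$. ∎

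If the static characteristic is the graph of a nonnegative matrix $G_0$, condition (a) reads $\rho(MG_0)<1$, the spectral radius condition of [6, Cor. 2.6].

*Remark 5.5:* It is asked in [6] whether time-varying multipliers reduce conservatism. For admissible transport networks in the loop (5) they cannot, since a constant multiplier already certifies every uniformly robustly stable loop.

## VI. PERIODIC OPERATION

Let $\omega\ge0$ define the throughput $\omega^Ty$ of a transport network. For a vector $b\ge0$ of gain budgets, the best static throughput is

$$Q(b):=\max\{\omega^Ty:(u,y)\in\mathcal S,\ u\le b\}.$$

Let $Q_{\rm per}(b)$ be the supremum of $\omega^T\bar y$ over closed trajectories, of any period, with $\bar u\le b$. Let $\hat Q$ be the least concave majorant of $Q$ on $\mathbb R^m_+$.

*Theorem 6.1:* For a transport network with an admissible structure,

$$Q_{\rm per}(b)=\hat Q(b)\quad\text{for all }b>0.$$

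In particular, $Q_{\rm per}=Q$ on the open orthant if, and only if, $Q$ is concave there.

*Proof:* It is first shown that

$$\hat Q(b)=\max\{\omega^Ty:(u,y)\in\mathcal C,\ u\le b\}.\tag{6}$$

The right-hand side is a concave majorant of $Q$. Conversely, let $(u,y)$ with $u\le b$ be a convex combination of pairs $(u^k,y^k)\in\mathcal S$. Then $b$ is the same combination of the vectors $b^k:=u^k+b-u$, and $Q(b^k)\ge\omega^Ty^k$. Every concave majorant is therefore at least $\omega^Ty$ at $b$, which proves (6).

Corollary 3.4 and (6) give $Q_{\rm per}\le\hat Q$. Apply Lemma 5.3 to a maximiser in (6). Since $b>0$, the resulting mean gain is at most $(1+O(\eta))b$. Slowing the trajectory down by this factor divides both means by it, and letting $\eta\to0$ proves the reverse inequality.

Finally, $Q$ is nondecreasing and positively homogeneous. If it is concave on the open orthant, applying concavity to the points $b^k+\eta b$ gives $\hat Q(b)\le(1+\eta)Q(b)$ for every $\eta>0$, so $\hat Q(b)=Q(b)$. The converse holds because $\hat Q$ is concave. ∎

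A *line* is a transport network with processes numbered $0,\dots,n$, where process $r$ moves mass from site $r$ to site $r+1$. Sites $0$ and $n+1$ stand for the environment, all compartments are congestible, and the throughput is $y_n$. All flows agree at an equilibrium, so

$$Q(b)=\max_{x\in X}\ \min_r\ b_rh_r(x).\tag{7}$$

*Corollary 6.2:* In a line, let each $h_r$ be nondecreasing in the donor's level and nonincreasing in the recipient's level, with $1/h_r$ convex on the interior of $X$. If $(x^*,b)$ is an equilibrium with $b>0$, then no closed trajectory with mean gain at most $b$ has a larger mean throughput than this equilibrium.

*Proof:* By (7) and continuity, $Q(b)>1$ holds exactly when some interior $x$ satisfies $b_r>1/h_r(x)$ for all $r$. The set of such $b$ is convex. Since $Q$ is positive and homogeneous on the open orthant, it is concave there, and Theorem 6.1 gives $Q_{\rm per}=Q$.

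It remains to show that $x^*$ attains the maximum in (7). Otherwise some $x$ has $h_r(x)>h_r(x^*)$ for all $r$. The inequality for $r=0$ forces $x_1<x_1^*$, and those for $r=1,\dots,n-1$ successively force $x_{r+1}<x_{r+1}^*$. Then $h_n(x)\le h_n(x^*)$, a contradiction. ∎

The convexity assumption holds for all log-concave kinetics, including the minimum of a concave demand function and a concave supply function. The choice $h_r=x_r(1-x_{r+1})$ on $[0,1]^n$, with $x_0=1$ and $x_{n+1}=0$, recovers the inequality of [10]. That paper also determines the cases of equality.

## VII. EXAMPLES

### A. LTI systems

Let $\dot x=Ax+Bv$ and $y=Cx+Dv$, with $A$ Metzler and Hurwitz and $B,C,D\ge0$, on a box in the nonnegative orthant. After a diagonal scaling, $\mathbf 1^TA\le0$ [6, Prop. 2.4]. Regard each input $v_k$ as the gain of a process with donor $0$ and kinetics $Be_k$, $De_k$. Give each state $i$ a process with donor $i$, kinetics $Ae_ix_i$, $Ce_ix_i$, and nominal gain one.

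Here $J=\emptyset$, so the structure is admissible whatever the graph of $A$. Every equilibrium satisfies $y=(D-CA^{-1}B)v$, for any values of the gains of the state processes. Corollary 3.4 thus returns the static-gain identity behind [6, Lemma 4.3].

### B. Acyclic transport networks

Let the compartments of a transport network form an acyclic graph, and take $\Pi=[\pi^T\ \ {-\omega^T}]$ with $\pi>0$. Write $h_r(\xi,\xi')$ for the kinetics at donor level $\xi$ and recipient level $\xi'$. In reverse topological order, compute

$$W_i(\xi):=\min_{r:\,s(r)=i}\ \min_{\xi'\in X_{t(r)}}\Big\{\frac{\pi_r}{h_r(\xi,\xi')}-\omega_r+W_{t(r)}(\xi')\Big\},$$

with $\pi_r/0:=\infty$. When $t(r)=0$, omit $\xi'$ and the last term. Finish with $i=0$, omitting $\xi$. The number $W_0$ is the least sum of the costs $\pi_r/h_r-\omega_r$ along a route from the environment back to it, over all routes and levels.

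Every equilibrium flow is a nonnegative combination of such routes, and a process with $h_r=0$ contributes $\pi_ru_r$ to the integrand of (2). Conversely, every route of finite cost carries an equilibrium. By Theorem 3.2, the strict ILC holds if, and only if, $W_0>0$. The exact test for this $n$-dimensional nonlinear system therefore takes one pass over the edges, each involving at most two scalar variables.

### C. The convex hull is needed

Consider one congestible compartment with $X=[0,1]$, two feeds with $h_1=1$ and $h_2=1-x$, and a drain with $h_3=x$. For the throughput $y_3$ and the budget $b=(1,1,2)$,

$$Q(b)=\max_x\min\{2-x,\,2x\}=\tfrac43.$$

The equilibria with $u=(1,0,1)$ at $x=1$ and $u=(0,1,1)$ at $x=\frac12$ have total throughput $\frac32$. For $\pi=(\frac34,\frac14,\frac14)$, both routes have nonnegative cost at all levels, so $y_3\le\pi^Tu$ on $\mathcal C$. Since $\pi^Tb=\frac32$, Theorem 6.1 gives $Q_{\rm per}(b)=\frac32$.

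With $M=\mu\,b\,e_3^T$ and $\mu\ge0$, Theorem 5.4 shows that the loop is uniformly robustly stable exactly when $\mu<\frac23$. Testing $u\le My$ on individual equilibria would give the incorrect threshold $\frac34$.

### D. A side buffer

The failure described in Theorem 4.1 also occurs with ordinary exclusion kinetics. Let $X=[0,1]^2$, and give compartment 1 a feed with $h_1=1-x_1$ and a drain with $h_2=x_1$. Let it exchange mass with compartment 2 through $h_3=x_1(1-x_2)$ and $h_4=x_2(1-x_1)$. Every equilibrium has $y_1=y_2$, and hence $u_1+u_2\ge4y_2$.

The closed trajectory

$$(0.1,0.8)\to(0.2,0.8)\to(0.8,0.2)\to(0.7,0.2)\to(0.1,0.8)$$

uses one process at a time. It has $\int y_2\,dt=0.1$, whereas

$$\int(u_1+u_2)\,dt\le\frac{0.1}{0.8}+\frac{0.1}{0.7}<0.4.$$

Recirculation lets mass enter at a low level and leave at a high one, which no combination of equilibria reproduces.

## VIII. CONCLUSIONS

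For rate-controlled compartmental networks with an admissible structure, strict ILCs with an offset are determined by the static characteristic and are certified by separable storage functions, whatever the continuous local kinetics. When each compartment has a feed and a drain, admissibility is also necessary for this property. For admissible transport networks, the convex hull of the static characteristic gives the exact condition for uniform robust stability and the exact value of periodic operation. Exact tests for networks in which some gains are fixed, and bounds on what recirculation can add, remain open.
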